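# THE LOCAL MINIMAX RISK FOR CONDITIONAL QUANTILES OF WEAKLY DEPENDENT DATA UNDER AN ARBITRARY PATTERN OF EXOGENEITY

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\{(X_i,Z_i)\}$ be a stationary sequence in $\mathbf R^2$ with strong mixing coefficients $O(j^{-15})$. Suppose that, for a known set $\Lambda\ni0$ of lags, the conditional law of $Z_0$ given $(X_j)_{j\in\Lambda}$ depends only on $X_0$. Under smoothness and nondegeneracy conditions, and with no further model for the dependence, we find the exact local asymptotic minimax error probability for estimating a conditional quantile at a point. It is attained by a sample conditional quantile whose level is corrected by a rank statistic. A Bahadur-type representation in probability shows that the correction keeps the asymptotic bias and lowers the asymptotic variance, unless an explicit conditional independence holds.

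*Mathematics Subject Classification:* Primary 62G05; Secondary 62G20, 62G30, 62M10.

*Key words and phrases:* Conditional quantile, strong mixing, exogeneity, feedback, local asymptotic minimax, nearest-neighbor estimator, Bahadur representation.

## 1. Introduction

Consider a strictly stationary sequence $\{(X_i,Z_i)\}$, and let $\theta_p(x)$ be the $p$-quantile of $G(z|x)=P(Z_0\le z|X_0=x)$. Bahadur-type representations for its nearest-neighbor and kernel estimators were given by Bhattacharya and Gangopadhyay [1] for independent data and by Yoshihara [19] for weakly dependent data. In [19], as in [14] and the later papers [8, 11], the dependence does not enter the leading terms. This leaves open whether the estimators make the best use of dependent data.

The answer turns on a property used in the proof of Lemma 7 of [19]: $G(\cdot|X_i)$ is the conditional law of $Z_i$ given the *whole* sequence $\{X_j\}$. We allow any set $\Lambda\ni0$ of lags here. The choice $\Lambda=\{0\}$ is no restriction, $\Lambda=\mathbf Z$ is strict exogeneity, and $\Lambda=\{j\le0\}$ permits feedback from responses to later covariates. In each case the serial dependence of the responses may vary with the covariates in an unknown way. Under Conditions I–V below, we determine the exact local minimax error probability for every $\Lambda$, and we construct an estimator which attains it.

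Gains from dependence are known in mean regression, for linear and for nonparametric autoregressive errors [18, 16] and for independent clusters [17]. Efficiency bounds are known for finite dimensional parameters under conditional restrictions: see [3] for independent data, [6] for the class of moment estimators in time series, and [10] for dynamic quantile models. Efficient estimation in Markov models with a parametric copula is treated in [4]. Our lower bound applies to all estimators, and it needs no Markov or martingale structure. Its proof constructs stationary mixing alternatives which satisfy the infinitely many exogeneity constraints exactly.

Several ideas are borrowed. Projection on sums of functions of single coordinates, and its estimation by least squares, come from [2, 12]. The use of future errors under feedback goes back to [7]. Passing to a simpler neighboring law in a lower bound is in the spirit of [3]. The error criterion is that of [9], the smoothness class is that of [15], and the matching of a kernel with a hardest pair of curves follows [5].

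## 2. The main results

Fix $p\in(0,1)$, $x_0\in\mathbf R$, $L>0$ and a set $\Lambda\subset\mathbf Z$ containing $0$. Write
$$\theta=\theta_p(x_0),\qquad U_i=G(Z_i|X_i),\qquad \xi(u)=p-I(u\le p),\qquad X_B=(X_j)_{j\in B}.$$
The following conditions involve a constant $K\ge1$.

**Condition I.**
(i) $X_0$ has a density $f$, and $f(x)\ge1/K$ for $|x-x_0|\le1/K$.
(ii) For each $j\ne0$, $X_0$ has a conditional density given $X_j$ which is bounded by $K$.
(iii) $P(|X_0|>y)\le K\exp(-y^{1/K})$ for $y>0$.

**Condition II.**
(i) $G(z|x)$ is $K$-Lipschitz in each variable.
(ii) On the square $|x-x_0|,|z-\theta|\le1/K$, the conditional density $g(z|x)$ is at least $1/K$ and is $K$-Lipschitz in each variable.
(iii) For some number $\theta'$,
$$|\theta_p(x)-\theta-\theta'(x-x_0)|\le L(x-x_0)^2\qquad(|x-x_0|\le1/K).$$

**Condition III.** The strong mixing coefficients of $\{(X_i,Z_i)\}$ satisfy $\alpha(j)\le Kj^{-15}$.

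**Condition IV.** $P(Z_0\le z|X_\Lambda)=G(z|X_0)$ for all $z$. Equivalently, $U_0$ is independent of $X_\Lambda$.

Let $\mathcal P(K)$ be the set of stationary laws satisfying Conditions I–IV, and write $g=g(\theta|x_0)$. By Condition II, $\theta_p$ is $K^2$-Lipschitz for $|x-x_0|\le K^{-3}/2$. The exponent in Condition III is the one implied by the summability condition (2.2) of [19].

One more condition is needed at the law about which we localize. Let $\mu_r(x)$ be $f(x)$ times the conditional law of $((X_j)_{0<|j|\le r},(U_j)_{|j|\le r})$ given $X_0=x$.

**Condition V.** For suitable versions and all $r\ge1$, $\|\mu_r(x)-\mu_r(x_0)\|\le K^r|x-x_0|$ in total variation.

The measures $\mu_r(x_0)/f(x_0)$ then define the law $P^0$ of the sequence given $X_0=x_0$. If $t\in-\Lambda$, then $X_0$ is a coordinate of $X_{t+\Lambda}$. Hence $U_t$ is uniform and independent of $X_{t+\Lambda}$ under $P^0$ too.

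Let $\Psi$ be the set of finite sums
$$\psi=\sum_{t\in-\Lambda}a_t(U_t,X_{t+\Lambda}),$$
where each term lies in $L^2(P^0)$ and depends on finitely many coordinates, and
$$\int_0^1a_t(u,\cdot)\,du=0\quad\text{for all }t,\qquad E^0a_0(u,X_\Lambda)=\xi(u)\quad\text{for a.e. }u.$$
Define
$$\sigma_\Lambda^2=\inf_{\psi\in\Psi}E^0\psi^2.\tag{2.1}$$
Since $\xi(U_0)\in\Psi$, we have $\sigma_\Lambda^2\le p(1-p)$.

We now define the estimator from the observations $1,\dots,n$. Put
$$r=[(\log n)^{1/2}],\qquad \Delta=n^{-9/20},\qquad h_0=n^{-1/5},$$
and call the intervals $[j\Delta,(j+1)\Delta)$ *cells*. Among the indices $l\le n$ with $X_l$ in the cell of $X_i$, let $\hat U_i$ be the proportion with $Z_l\le Z_i$. All other sums and averages run over $r<i\le n-r$, unless indicated.

Consider the triples $(t,m,b)$ in which $t\in-\Lambda$, $|t|\le r$, $1\le m\le r$, and $b$ is a monomial, of degree at most $r$ in each variable, in
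$$\tanh X_j\qquad(j\in t+\Lambda,\ 0<|j|\le r).$$
There are $n^{o(1)}$ triples. Let $b_i$ be $b$ evaluated at $(X_{i+j})_j$, and let $\hat b_i$ be the average of the $b_l$ with $X_l$ in the cell of $X_i$. Let $\hat V_i$ be the vector with coordinates
$$\cos(\pi m\hat U_{i+t})\{b_i-I(t=0)\hat b_i\}.\tag{2.2}$$

Let $\kappa$ be a bounded even probability density which vanishes outside $[-1,1]$ and is nonincreasing on $[0,1]$. Put $\kappa_i=\kappa((X_i-x_0)/h)$ and $w_i=\kappa_i/\sum\kappa_l$. Let $\hat\beta_h$ minimize
$$\frac{\sum\kappa_i^2\{\xi(\hat U_i)-\beta\cdot\hat V_i\}^2}{\sum\kappa_i^2}+\frac{|\beta|^2}{r}.\tag{2.3}$$
The corrected level and, for a slope $s$, the estimator are
$$\hat p_h=p-\sum w_i\,\hat\beta_h\cdot\hat V_i,\qquad
\theta^*(h,s)=\inf\Big\{z:\sum w_iI(Z_i-s(X_i-x_0)\le z)\ge\hat p_h\Big\}.\tag{2.4}$$
Quantities which are undefined or infinite are set equal to $0$. With $s=0$ and $p$ in place of $\hat p_h$, (2.4) is the ordinary sample conditional quantile. Fix $A>1$ and put $\mathcal H_n=[h_0/A,Ah_0]$.

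**Theorem 1.** *Suppose Conditions I–V hold. There are nonrandom functions $\psi_n\in\Psi$ with $E^0\psi_n^2\to\sigma_\Lambda^2$ such that, if $\psi_{n,i}$ denotes $\psi_n$ evaluated at the sequence shifted by $i$, then*
$$\theta^*(h,0)-\theta=\frac1g\sum w_i\{p-G(\theta|X_i)\}+\frac1g\sum w_i\psi_{n,i}+R_n(h),\tag{2.5}$$
*where $\sup_{h\in\mathcal H_n}|R_n(h)|=O_P(n^{-9/20+\epsilon})$ for every $\epsilon>0$.*

Let $Y_{n,k}$ be the $k$th smallest of the $|X_i-x_0|$. Taking the uniform kernel, $h=Y_{n,k}$ and $s=0$ gives the corrected $k$-nearest-neighbor estimator $\theta^*_{n,k}$.

**Corollary.** *Suppose in addition that $f$ is differentiable and $G(\theta|\cdot)$ is twice differentiable at $x_0$. If $kn^{-4/5}$ has a finite positive limit, then*
$$k^{1/2}\{\theta^*_{n,k}-\theta-\rho\,(k/n)^2\}\Rightarrow N(0,\sigma_\Lambda^2/g^2),$$
*where*
$$\rho=-\frac{f(x_0)G_{xx}(\theta|x_0)+2f'(x_0)G_x(\theta|x_0)}{24f^3(x_0)g}.$$
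*The ordinary $k$-nearest-neighbor estimator satisfies the same relation with $p(1-p)$ in place of $\sigma_\Lambda^2$.*

We turn to optimality. For $M>0$, the error probability of an estimator $T$ is
$$e_n(T,P)=\max\{P(T-\theta(P)\ge Mn^{-2/5}),\ P(T-\theta(P)\le-Mn^{-2/5})\}.$$
We write $P_n\to P$ if the following hold:

- the finite dimensional distributions converge weakly;
- $\theta(P_n)\to\theta(P)$ and $g(P_n)\to g(P)$;
- for suitable versions, $\mu_j^{P_n}(x_n)\to\mu_j^P(x_0)$ weakly for every $j$ and every sequence $x_n\to x_0$.

Let $q^\pm$ be the sample $p$-quantile of the $Z_i$, and $\bar X^\pm$ the mean of the $X_i$, over the indices with $0<\pm(X_i-x_0)\le h_0$. With $\kappa(y)=\frac34(1-y^2)_+$, put
$$\hat s=\frac{q^+-q^-}{\bar X^+-\bar X^-},\qquad T_n^*=\theta^*\big((M/L)^{1/2}h_0,\ \hat s\big).$$
This estimator depends only on the data and on $p,x_0,\Lambda,L,M$. Let $\Phi$ be the standard normal distribution function.

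**Theorem 2.** *Let $P$ satisfy Conditions I–V, and define $\tau\in(0,\infty]$ by*
$$\tau^2=\frac{16\,f(x_0)\,g^2\,M^{5/2}}{15\,L^{1/2}\,\sigma_\Lambda^2}.\tag{2.6}$$

(i) *For every $K'$ and every sequence $P_n\to P$ in $\mathcal P(K')$,*
$$\limsup_{n\to\infty} e_n(T_n^*,P_n)\le\Phi(-\tau).$$

(ii) *There are a constant $K'$ and two sequences $P_n^+\to P$, $P_n^-\to P$ in $\mathcal P(K')$ such that*
$$\liminf_{n\to\infty}\ \inf_T\ \max\{e_n(T,P_n^+),e_n(T,P_n^-)\}\ge\Phi(-\tau),$$
*the infimum being over all estimators based on $n$ observations.*

**Remark 1.** We have $\sigma_\Lambda^2=p(1-p)$ if and only if, for every $t\in-\Lambda\setminus\{0\}$, the event $\{Z_0\le\theta\}$ and the variable $Z_t$ are conditionally independent given $X_{t+\Lambda}$ under $P^0$.

Indeed, equality means that $\xi(U_0)$ is orthogonal to the linear space $\Psi-\xi(U_0)$. Orthogonality to the terms with $t=0$ is automatic. For $t\ne0$ it means that $E^0(\xi(U_0)|U_t,X_{t+\Lambda})$ does not depend on $U_t$. In particular, no correction is needed when $\Lambda=\{0\}$, whatever the dependence.

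**Remark 2.** Suppose that under $P$ we have $U_i=\Phi(\eta_i)$, where $\{\eta_i\}$ is a stationary Gaussian sequence with correlations $\varrho_j$, independent of $\{X_i\}$. By Jensen's inequality the $a_t$ may be taken free of $X$. Expanding them in normalized Hermite polynomials gives
$$\sigma_\Lambda^2=\sum_{m\ge1}c_m^2v_m.$$
Here $c_m$ are the coefficients of $\xi\circ\Phi$, and $v_m$ is the mean square error of linear prediction at time $0$ from the times $-\Lambda\setminus\{0\}$ for the covariance sequence $(\varrho_j^m)_j$. By the formulas of Szegő and Kolmogorov, $v_m$ is the *arithmetic*, *geometric* or *harmonic* mean of the corresponding spectral density (normalized to have mean one) when $\Lambda$ is $\{0\}$, $\{j\le0\}$ or $\mathbf Z$.

For $p=1/2$ we have $\sum c_m^2y^m=(2\pi)^{-1}\arcsin y$. If $\varrho_j=\varrho^{|j|}$, the three bounds are therefore
$$\frac14,\qquad\frac{\arccos\varrho^2}{2\pi},\qquad\frac14+\frac1\pi\sum_{l\ge1}(-1)^l\arcsin\varrho^{2l}.$$
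For $\varrho=0.8$ these are about $0.250$, $0.139$ and $0.112$.

**Remark 3.** For an example with feedback, let $\eta_i,\eta_i'$ be independent standard normal variables, and put
$$X_i=\eta_{i-2}+\eta_i',\qquad Z_i=\sin X_i+\eta_i+\tfrac12\eta_{i-1}.$$
Conditions I–V hold with $\Lambda=\{j\le0\}$, although $U_0$ and $X_1$ are dependent. Since $\xi(U_0)$ and $U_1$ are correlated under $P^0$, we have $\sigma_\Lambda^2<p(1-p)$.

Condition V does exclude the pure autoregression $X_{i+1}=Z_i$. Also, the alternatives in Theorem 2 (ii) change the dependence structure slightly, so the lower bound need not hold in models which restrict that structure further.

## 3. Preliminaries

In Lemmas 1–5 the law may vary with $n$ within a fixed class $\mathcal P(K)$. The letter $C$ denotes constants. We write $Y_n\lesssim y_n$, or $Y_n=\tilde O(y_n)$, if $Y_n=O_P(y_nn^\epsilon)$ for every $\epsilon>0$. Put
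$$\mathcal W=[x_0-Ah_0,x_0+Ah_0],\qquad\omega_i=(X_{i+j},Z_{i+j})_{|j|\le r},\qquad S(\zeta)=\sum\{\zeta(\omega_i)-E\zeta(\omega_i)\}.$$
In Lemma 1 the last sum may also run over $1\le i\le n$.

**Lemma 1.** *Let $q=P(\omega_0\in B)$. Let $q'\le C$ be an upper bound for $q^2$ and for all $P(\omega_0\in B,\omega_j\in B)$, $j\ne0$. Put $v=n(q+rq'^{14/15})$, and let $|\zeta|\le I_B$.*

(i) *$\sum_{j\ne0}|\mathrm{Cov}(\zeta(\omega_0),\zeta(\omega_j))|\le Crq'^{14/15}$, and hence $ES(\zeta)^2\le Cv$.*

(ii) *For disjoint sets $B_1,B_2,\dots$, we have $\sum_lES(\zeta I_{B_l})^2\le Cv$.*

(iii) *For a nonrandom family of at most $n^2$ such functions, with possibly different sets $B$ and a common bound $v$, we have $\max|S(\zeta)|\lesssim v^{1/2}+n^{1/5}$.*

**Proof.** The covariance is at most $2q'$ in absolute value, and at most $4\alpha(|j|-2r)$ for $|j|>2r$. This gives (i). For (ii), apply (i) to $\sum\pm\zeta I_{B_l}$ and average over independent signs.

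For (iii) we use the Fuk–Nagaev inequality [13, Theorem 6.2]. If $\zeta_1,\dots,\zeta_n$ are centered and bounded by $2$, have mixing coefficients $\alpha'$, and satisfy $\sum_{i,l}|\mathrm{Cov}(\zeta_i,\zeta_l)|\le v'$, then for $y>0$ and $d\ge1$
$$P\Big(\Big|\sum\zeta_i\Big|\ge4y\Big)\le4\Big(1+\frac{y^2}{dv'}\Big)^{-d/2}+\frac{Cn}{y}\,\alpha'\Big(\Big[\frac y{2d}\Big]\Big).$$
Take $y=n^\epsilon(v^{1/2}+n^{1/5})$ and $d=3/\epsilon$. The right side is $O(n^{-11/5})$, and a union bound applies. □

For a cell $c$, put $\pi_c=P(X_0\in c)$. If $\pi_c\ge n^{-2}$, then $(\Delta\pi_c)^{14/15}\le h_0\pi_c$. Condition I (ii) allows $q'=K\Delta\pi_c$ for both sets below, so
$$v\lesssim n\pi_c\ \text{ for }\{X_0\in c\},\qquad v\lesssim nh_0\pi_c\ \text{ for }\{X_0\in\mathcal W,X_t\in c\}\quad(t\ne0).\tag{3.1}$$

**Lemma 2.** *Consider a nonrandom family of at most $n^{1/2}$ functions with $|\zeta|\le1$. Uniformly over this family and over the intervals $J\subset\mathcal W$ of length at most $y_n$,*
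$$|S(\zeta I(X_0\in J))|\lesssim(ny_n)^{1/2}+n^{7/20}.$$
*If every $\zeta$ vanishes when $|U_0-p|>Ch_0$, the left side is $\tilde O(n^{7/20})$ uniformly over all intervals $J\subset\mathcal W$.*

**Proof.** For $\{X_0\in J\}$ we have $v\lesssim n|J|$. Put on $\mathcal W$ a grid with mesh of order $n^{-13/20}$. By Lemma 1 (iii), uniformly, $\tilde O(n^{7/20})$ of the $X_i$ lie between two adjacent grid points. It therefore suffices to treat the $O(n^{9/10})$ intervals with endpoints on the grid, and Lemma 1 (iii) applies to them. In the second case $q,q'\le Ch_0^2$, so $v\lesssim n^{47/75}\le n^{7/10}$. □

Let $\bar b(x)$ be the conditional mean of $b_0$ given that $X_0$ lies in the cell of $x$. Put $b_i^\circ=b_i-I(t=0)\bar b(X_i)$, and let $V_i$ be the vector with coordinates $\cos(\pi mU_{i+t})b_i^\circ$. Condition IV gives
$$E(V_i|X_i)=0.\tag{3.2}$$

**Lemma 3.** *Uniformly over intervals $J\subset\mathcal W$,*
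$$\Big|\sum I(X_i\in J)(\hat V_i-V_i)\Big|\lesssim n^{7/20}.\tag{3.3}$$
*Moreover,*
$$\sum I(X_i\in\mathcal W)\{|\hat V_i-V_i|+|\xi(\hat U_i)-\xi(U_i)|\}\lesssim n^{21/40}.\tag{3.4}$$

**Proof.** Fix $(t,m,b)$ and put $\varphi(u)=\cos(\pi mu)$. Each estimate below comes from Lemma 1 (iii) or from a moment bound uniform in the triple. Hence it holds simultaneously for the $n^{o(1)}$ triples.

By Condition I (iii), the cells with $\pi_c<n^{-2}$ have total probability $\tilde O(n^{-2}/\Delta)=o(1/n)$ and may be ignored. There are $\tilde O(1/\Delta)$ other cells.

For $X_l\in c$ put $U_l'=G_c(Z_l)$, where $G_c(z)=P(Z_0\le z|X_0\in c)$. Given $X_l\in c$, this variable is uniform, and within a cell the $U_l'$ are almost surely ordered as the $Z_l$. Since $|U_l'-U_l|\le K\Delta$, replacing $U$ by $U'$ in $V_i$ changes the sums by $\tilde O(nh_0\Delta)=\tilde O(n^{7/20})$.

Let $N_c$ be the number of observations in $c$, and put
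$$D_c(u)=\frac1{n\pi_c}\sum_{l=1}^nI(X_l\in c)\{I(U_l'\le u)-u\},\qquad d_c=\sup_u|D_c(u)|+\Big|\frac{N_c}{n\pi_c}-1\Big|.$$
For $X_l\in c$ we have $N_c(\hat U_l-U_l')=n\pi_cD_c(U_l')$ and $|\hat U_l-U_l'|\le1$. Thus $|\hat U_l-U_l'|\le d_c$ and $|\hat U_l-U_l'-D_c(U_l')|\le d_c^2$. It follows that
$$|\varphi(\hat U_l)-\varphi(U_l')-\varphi'(U_l')D_c(U_l')|\le Cr^2d_c\min(1,d_c).\tag{3.5}$$

For a signed measure $\nu$ on $(0,1]$, let $\|\nu\|_j$ be the Euclidean norm of its masses on the dyadic intervals of length $2^{-j}$. Regard $D_c$ also as a measure, and put $j_0=\lceil4\log_2n\rceil$. Decompose $(0,u]$ as follows. For each $j\le j_0$, take the left sibling of the dyadic interval of length $2^{-j}$ containing $u$, whenever the latter is a right half. What remains is part of the interval $Q\ni u$ of length $2^{-j_0}$, and its $D_c$-mass is at most $|D_c(Q)|+n^{-2}$ in absolute value. Hence, if $|\nu|\le\nu^*$,
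$$\Big|\int D_c(u)\,\nu(du)\Big|\le\sum_{j\le j_0}\|D_c\|_j\|\nu\|_j+\|D_c\|_{j_0}\|\nu^*\|_{j_0}+n^{-2}\nu^*(0,1].\tag{3.6}$$
Lemma 1 (ii) and (3.1) give $E\|D_c\|_j^2\lesssim(n\pi_c)^{-1}$. Taking point masses in (3.6), we obtain $Ed_c^2\lesssim(n\pi_c)^{-1}$.

Put $\vartheta=h_0$ if $t\ne0$ and $\vartheta=1$ if $t=0$. The number $n_c$ of indices with $X_i\in\mathcal W$ and $X_{i+t}\in c$ has mean and variance $\tilde O(n\vartheta\pi_c)$. Therefore
$$E\{n_cd_c\min(1,d_c)\}\le En_c\,Ed_c^2+(\mathrm{Var}\,n_c\cdot Ed_c^2)^{1/2}\lesssim\vartheta^{1/2}.\tag{3.7}$$

The linear terms from (3.5) sum to $\sum_c\int D_c\,d\nu_{c,J}$, where
$$\nu_{c,J}(B)=\sum I(X_i\in J,\ X_{i+t}\in c,\ U'_{i+t}\in B)\,\varphi'(U'_{i+t})\,b_i^\circ.$$
Let $J$ have its endpoints on the grid of Lemma 2. It is a union of at most two dyadic groups of grid intervals from each of $O(\log n)$ generations. By Lemma 1 (ii),
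$$E\max_J\|\nu_{c,J}-E\nu_{c,J}\|_j^2\lesssim n\vartheta\pi_c.$$
Let $\nu^*$ be $Cr$ times the sum of the counting measure of the $n_c$ points $U'_{i+t}$ and its expectation. Since that expectation gives mass at most $n\pi_c2^{-j_0}$ to each interval of length $2^{-j_0}$, Lemma 1 (ii) also gives $E\|\nu^*\|_{j_0}^2\lesssim n\vartheta\pi_c$. By (3.6) and the Schwarz inequality,
$$E\max_J\Big|\int D_c\,d(\nu_{c,J}-E\nu_{c,J})\Big|\lesssim\vartheta^{1/2}.\tag{3.8}$$

*The case $t\ne0$.* As in Lemma 2, intervals with endpoints on the grid suffice. Summed over cells, (3.7) and (3.8) contribute $\tilde O(h_0^{1/2}/\Delta)=\tilde O(n^{7/20})$. The total variation of $E\nu_{c,J}$ is at most $Crnh_0\pi_c$. Hence $\sum_c\int D_c\,dE\nu_{c,J}$ is a sum over $l\le n$ of a centered function of $(X_l,Z_l)$ bounded by $Crh_0$. By Lemma 1 (iii), it is $\tilde O(h_0n^{1/2})$ uniformly in $J$. This proves (3.3). For (3.4), argue as in (3.7):
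$$E\sum_cn_cd_c\lesssim\sum_c\{h_0(n\pi_c)^{1/2}+h_0^{1/2}\}\lesssim h_0(n/\Delta)^{1/2}=n^{21/40}.$$

*The case $t=0$.* Only $O(n^{1/4})$ cells meet $\mathcal W$, and for them $\pi_c$ is of exact order $\Delta$. Apply Lemma 1 (iii), using monotonicity and a grid of mesh $1/n$ in $u$. Uniformly over these cells and over $X_i\in c$,
$$d_c+|\hat b_i-\bar b(X_i)|\lesssim n^{-11/40},\qquad\Big|\sum_{X_l\in c}\varphi(\hat U_l)\Big|\lesssim n^{11/40}.\tag{3.9}$$
This gives (3.4) for these coordinates. It also gives (3.4) for $\xi$, by Markov's inequality, because $\xi(\hat U_i)\ne\xi(U_i)$ requires $|U_i-p|\le d_c+K\Delta$.

By (3.9), the two cells only partly covered by $J$ contribute $\tilde O(n^{11/40})$ to (3.3). In each full cell, replacing $\hat b_i$ by $\bar b(X_i)$ costs $\tilde O(1)$. For a full cell $\nu_{c,J}=\nu_{c,\mathcal W}$, so (3.7) and (3.8) contribute $\tilde O(n^{1/4})$ in all.

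Finally, $E\{I(X_0\in c,U_0\le u)b_0^\circ\}=0$ by Condition IV. The same expectation with $U_0'$ is therefore $O(\Delta\pi_c)$. The function $D_c\varphi'$ vanishes at $0$ and $1$ and has variation at most $Cr^2N_c/(n\pi_c)$. Integration by parts gives
$$\Big|\int D_c\,dE\nu_{c,\mathcal W}\Big|\le Cr^2\Delta N_c.$$
These bounds sum to $\tilde O(n^{7/20})$. □

Let $E_h$ be expectation under the law reweighted in proportion to $\kappa^2((X_0-x_0)/h)$. Let $\beta_h$ minimize
$$E_h\{\xi(U_0)-\beta\cdot V_0\}^2+|\beta|^2/r,\tag{3.10}$$
so that $|\beta_h|^2\le r/4$. Put
$$\tilde\psi_{h,i}=\xi(U_i)-\beta_h\cdot V_i,\qquad B(h,s)=\sum w_i\{p-G(\theta+s(X_i-x_0)|X_i)\}.$$

**Lemma 4.** *Let $s$ be a random slope with $|s-s_n|\lesssim h_0$ for a bounded nonrandom sequence $s_n$. If $\sup_{h\in\mathcal H_n}|B(h,s)|\lesssim n^{-2/5}$, then*
$$\sup_{h\in\mathcal H_n}\Big|g\{\theta^*(h,s)-\theta\}-B(h,s)-\sum w_i\tilde\psi_{h,i}\Big|\lesssim n^{-9/20}.$$

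**Proof.** Both $\kappa$ and $\kappa^2$ are mixtures of indicators of intervals. So Lemmas 2 and 3 apply to kernel sums, uniformly in $h$. In particular, $\sum\kappa_i$ and $\sum\kappa_i^2$ are of exact order $n^{4/5}$, and by (3.2)
$$\Big|\sum w_iV_i\Big|+\Big|\sum w_i\xi(U_i)\Big|\lesssim n^{-2/5}.\tag{3.11}$$

By (3.4) and Lemma 2, the coefficients of the quadratic functions (2.3) and (3.10) differ by $\tilde O(n^{-11/40})$. Their matrices have inverses of norm at most $r$. Hence $|\hat\beta_h-\beta_h|\lesssim n^{-11/40}$, and (3.3) and (3.11) give
$$\hat p_h=p-\sum w_i\,\beta_h\cdot V_i+\tilde O(n^{-9/20}).\tag{3.12}$$

Let $|z-\theta|\le n^{-3/8}$ and $|s-s_n|\le n^{-1/6}$, and put $z_i=z+s(X_i-x_0)$. For $X_i\in\mathcal W$, the difference $I(Z_i\le z_i)-I(U_i\le p)$ vanishes unless $|U_i-p|\le Ch_0$. For fixed $(z,s)$, its conditional mean given $X_i$ is $G(z_i|X_i)-p=O(h_0)$. Apply Lemma 2 to the difference and to its conditional mean, on a grid of mesh $n^{-9/20}$ in $z$ and $n^{-1/4}$ in $s$. Monotonicity in $z_i$ and Condition II (i) extend the result to all $(z,s)$:
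$$\sum w_iI(Z_i\le z_i)=\sum w_iG(z_i|X_i)-\sum w_i\xi(U_i)+\tilde O(n^{-9/20}).$$
By Condition II (ii), the first sum on the right is $p-B(h,s)+g(z-\theta)+O(h_0n^{-3/8})$. With (3.12), this gives
$$\sum w_iI(Z_i\le z_i)-\hat p_h=g(z-\theta)-B(h,s)-\sum w_i\tilde\psi_{h,i}+\tilde O(n^{-9/20}).$$
The left side is nondecreasing in $z$. The linear function on the right vanishes within $\tilde O(n^{-2/5})$ of $\theta$. The assertion follows. □

**Lemma 5.** *Let $h\in\mathcal H_n$ be nonrandom. Let $\zeta=\zeta_n$ be centered and vanish for $X_0\notin\mathcal W$. If $\sup|\zeta|\lesssim1$ and $h^{-1}E\zeta^2\to v_0<\infty$, then $(nh)^{-1/2}S(\zeta)\Rightarrow N(0,v_0)$.*

**Proof.** By Lemma 1 (i), the sum over any $l$ indices has variance $l(E\zeta^2+o(h))$, uniformly in the index set. Divide the indices into alternate blocks of lengths $[n^{3/10}]$ and $[n^{1/10}]$. The short blocks are negligible in $L^2$. The characteristic function of the sum over the long blocks differs from the product of their characteristic functions by $O(n\alpha([n^{1/10}]-2r))=o(1)$. Each long block sum is bounded by $o((nh)^{1/2})$, so Lindeberg's theorem applies. □

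The last lemma supplies the least favorable direction. Let $P$ satisfy Conditions I–V with $\sigma_\Lambda>0$. Let $\lambda_1,\dots,\lambda_N>0$ satisfy $\sum\ell\lambda_\ell=1$.

In a block $\{1,\dots,\ell\}$, write $\mathbf X_t=X_{(t+\Lambda)\cap[1,\ell]}$. Let $P^{\ell,i}$ be the law of the block given $X_i=x_0$, obtained by shifting $P^0$. For $i\in t+\Lambda$, the operator
$$\Pi_tY=E(Y|U_t,\mathbf X_t)-E(Y|\mathbf X_t),\tag{3.13}$$
computed under $P^{\ell,i}$, is the orthogonal projection on the functions $a(U_t,\mathbf X_t)$ with $\int a\,du=0$.

**Lemma 6.** *There are $a\in L^2[0,1]$ and $\chi_{\ell,i}\in L^2(P^{\ell,i})$, $1\le i\le\ell\le N$, such that*
$$\int a=0,\qquad\int a\xi=1,\qquad\sum_{\ell,i}\lambda_\ell\|\chi_{\ell,i}\|^2\le\sigma_\Lambda^{-2},$$
*and $\Pi_t\chi_{\ell,i}=I(t=i)a(U_i)$ whenever $1\le t\le\ell$ and $i\in t+\Lambda$.*

**Proof.** Consider arrays $\mathbf a=(a_{\ell,i,t})$ with entries in the ranges of these projections. Put
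$$T\mathbf a=\Big(\sum_ta_{\ell,i,t}\Big)_{\ell,i},\qquad(\mathsf m\mathbf a)(u)=\sum_{\ell,i}\lambda_\ell E^{\ell,i}a_{\ell,i,i}(u,\mathbf X_i).$$
Inner products of arrays carry the weights $\lambda_\ell$.

Suppose $\mathsf m\mathbf a=\xi$. Shift the $(\ell,i)$ component of $T\mathbf a$ so that $i$ becomes $0$, and average the components with the weights $\lambda_\ell$. The result belongs to $\Psi$, so Jensen's inequality gives $\|T\mathbf a\|\ge\sigma_\Lambda$. By homogeneity, $\mathsf m\mathbf a=y\xi$ implies $|y|\le\|T\mathbf a\|/\sigma_\Lambda$. The Riesz theorem yields $\chi=(\chi_{\ell,i})$ with $\|\chi\|\le1/\sigma_\Lambda$ and
$$\langle\chi,T\mathbf a\rangle=y\qquad\text{whenever }\mathsf m\mathbf a=y\xi.$$

Put $a=\mathsf m((\Pi_t\chi_{\ell,i}))$ and $\mathbf a=(\Pi_t\chi_{\ell,i}-I(t=i)a(U_i))$. Then $\mathsf m\mathbf a=0$, and so
$$0=\langle\chi,T\mathbf a\rangle=\|\mathbf a\|^2+\int a\cdot\mathsf m\mathbf a=\|\mathbf a\|^2.$$
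Finally, the array $(I(t=i)\xi(U_i))$ gives $\int a\xi=1$. □

## 4. Proofs

Let $V_i^0$ be $V_i$ with $E^0b$ in place of $\bar b(X_i)$. The functions $\cos(\pi mu)$, $m\ge1$, span a dense subspace of the centered functions in $L^2[0,1]$. Polynomials in finitely many of the $\tanh X_j$ are dense in $L^2$ for any law of those coordinates. Hence
$$\sigma_\Lambda^2=\inf_\beta E^0\{\xi(U_0)-\beta\cdot V_0^0\}^2,\tag{4.1}$$
where $\beta$ runs over the finitely supported vectors indexed by the triples for all $r$.

**Proof of Theorem 1.** Let $\beta^0$ minimize (3.10) with $E^0,V^0$ in place of $E_h,V$. Put $\psi_n=\xi(U_0)-\beta^0\cdot V_0^0$. Then $\psi_n\in\Psi$. Comparing with a fixed $\beta$ and using (4.1), we get $E^0\psi_n^2\to\sigma_\Lambda^2$.

Since $K^r=n^{o(1)}$, Condition V gives $|V_i-V_i^0|\lesssim h_0$ uniformly for $X_i\in\mathcal W$. It also shows that the coefficients of the two quadratic functions differ by $\tilde O(h_0)$, so that $\sup_h|\beta_h-\beta^0|\lesssim h_0$. Both $V_i$ and $V_i^0$ are centered given $X_i$. Lemma 2 therefore gives
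$$\sup_h\Big|\sum w_i(\tilde\psi_{h,i}-\psi_{n,i})\Big|\lesssim n^{-3/5}.$$

Next, $p-G(\theta|x)=g\theta'(x-x_0)+O(h_0^2)$ and $f(x)=f(x_0)+O(h_0)$ on $\mathcal W$. As $\kappa$ is even, Lemma 2 gives $\sup_h|B(h,0)|\lesssim n^{-2/5}$. Now apply Lemma 4 with $s=0$. □

**Proof of the Corollary.** By Condition I (ii) the distances $|X_i-x_0|$ have no ties. Define $h_n$ by $P(|X_0-x_0|\le h_n)=k/n$, and take $A$ large. Lemma 2 gives $|Y_{n,k}-h_n|\lesssim n^{-3/5}$. It then shows that replacing $Y_{n,k}$ by $h_n$ changes $\sum I(|X_i-x_0|\le Y_{n,k})\psi_{n,i}$ by $\tilde O(n^{7/20})=o_P(k^{1/2})$. By Lemma 5 and Condition V, this sum divided by $k^{1/2}$ converges in law to $N(0,\sigma_\Lambda^2)$.

By Lemma 2 and Taylor's formula,
$$B(Y_{n,k},0)=\frac nk\int_{|x-x_0|\le Y_{n,k}}\{p-G(\theta|x)\}f(x)\,dx+\tilde O(n^{-3/5})=g\rho\Big(\frac kn\Big)^2+o_P(n^{-2/5}).$$
The first assertion follows from (2.5). The same proof with all coefficient vectors equal to $0$ gives the second. □

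In the remaining proofs, $H=(M/L)^{1/2}$ and $h=Hh_0$, so that $Lh^2=Mn^{-2/5}$.

**Proof of Theorem 2 (i).** Take $A>\max(H,1/H)$. We work under $P_n$ and denote its parameters by $\theta_n,\theta_n',g_n$.

Let $J^\pm$ be the two half-windows defining $q^\pm$, and put $x^\pm=E(X_0|X_0\in J^\pm)$. By Condition I, $x^+-x^-\ge h_0/C$. For nonrandom $z=\theta_n+O(h_0)$, the sum $\sum I(X_i\in J^\pm)\{I(Z_i\le z)-p\}$ has variance $O(nh_0)$ and mean
$$nP_n(X_0\in J^\pm)\big[g_n\{z-\theta_n-\theta_n'(x^\pm-x_0)\}+O(h_0^2)\big].$$
Chebyshev's inequality gives $q^\pm=\theta_n+\theta_n'(x^\pm-x_0)+O_P(h_0^2)$. It also gives $\bar X^\pm=x^\pm+O_P(h_0^3)$. Thus $\hat s-\theta_n'=O_P(h_0)$.

Since $P_n\to P$, Lemma 2 gives
$$\frac{\sum\kappa_i}{nh}=f(x_0)+o_P(1),\qquad\sum w_i(X_i-x_0)=o_P(h),\qquad\sum w_i(X_i-x_0)^2=\Big(\frac15+o_P(1)\Big)h^2.$$
Condition II now shows that Lemma 4 applies to $\hat s$, and that
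$$n^{2/5}|B(h,\hat s)|/g_n\le M/5+o_P(1).\tag{4.2}$$

The laws defining $E_h$ converge to $P^0$ in the sense of finite dimensional distributions. For each fixed $b$, we have $\bar b\to E^0b$ uniformly on $\mathcal W$. Also, $\xi(U_0)$ is $P^0$-almost surely continuous. Comparing $\beta_h$ with a fixed $\beta$ in (3.10) and using (4.1), we obtain
$$\limsup E_h\tilde\psi_{h,0}^2\le\sigma_\Lambda^2.$$
Note that $\int\kappa^2=3/5$. By Lemma 5, every subsequence has a further subsequence along which $n^{2/5}g_n^{-1}\sum w_i\tilde\psi_{h,i}$ converges to a centered normal law with variance at most
$$v_*=\frac{3\sigma_\Lambda^2}{5Hf(x_0)g^2}.$$
By Lemma 4 and (4.2), $\limsup e_n(T_n^*,P_n)\le\Phi(-4M/(5v_*^{1/2}))=\Phi(-\tau)$. □

**Proof of Theorem 2 (ii).** We may assume $\sigma_\Lambda>0$. The plan is to cut the sequence into long independent blocks and tilt each block in the direction given by Lemma 6. A rare second type of block restores Condition IV exactly.

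*Step 1. The blocks.* Fix $\gamma\in(0,1)$. Cut each edge of $\mathbf Z$ independently with probability $\gamma$, and call the resulting intervals *runs*. Let $\varpi$ be the probability that the run containing $0$ is longer than $N$. It decreases exponentially in $N$. Choose $N$ so that
$$\varpi\le\min\{\gamma,(2N)^{-15}/12\}.$$
Split each run longer than $N$ into single points, leave the other runs whole, and call the pieces *blocks*. Let $\lambda_\ell$ be the mean number of blocks of length $\ell$ per unit time. Then $\sum\ell\lambda_\ell=1$.

Take $a$ and $\chi$ from Lemma 6, and put $C_0=\|a\|_2+1$. Let $0<\delta\le\min\{\gamma,(2N)^{-15}/24\}$. Replace $\chi_{\ell,i}$ by a bounded Borel function of the coordinates other than $X_i$, and $a$ by a smooth function, so that $\int a=0$, $\int a\xi=1$, $\|a\|_2\le C_0$ and
$$\|\chi\|\le\sigma_\Lambda^{-1}+\delta,\qquad\sum_{\ell,i}\lambda_\ell\sum_{t:\,i\in t+\Lambda}\|\Pi_t\chi_{\ell,i}-I(t=i)a(U_i)\|^2\le\delta^2.\tag{4.3}$$
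Until the end of Step 6 these objects are fixed, and the $O$-terms may depend on them.

*Step 2. The conditional distributions.* Write $y=x-x_0$ and $R(x)=\theta_p(x)-\theta-\theta'y$. For $|y|\le K^{-3}/2$, let $R^\flat(x)$ be $R(x)$ truncated at the levels $\pm L(y^2-h^2)_+$. Put $\eta=R-R^\flat$ on this interval and extend it continuously by constants. Then $|\eta|\le Lh^2$, and $\eta$ has a Lipschitz constant depending only on $K$ and $L$. Define
$$G^\flat(z|x)=G(z+\eta(x)|x),\qquad d(x)=L(h^2-y^2)_+,\qquad u_\pm(x)=G(\theta_p(x)\pm d(x)|x).$$
Let $\bar a(u)=\int_0^ua$, so that $\bar a(p)=-1$. For large $n$ put
$$\varepsilon_\pm(x)=\frac{p-u_\pm(x)}{\bar a(u_\pm(x))},\qquad G_\pm(z|x)=G^\flat(z|x)+\varepsilon_\pm(x)\,\bar a(G^\flat(z|x)).$$

We have $u_\pm(x)-p=\int_0^{\pm d(x)}g(\theta_p(x)+z|x)\,dz$. Hence $\varepsilon_\pm=\pm g\,d\,(1+O(h))$, and $\varepsilon_\pm$ has Lipschitz constant $O(h)$. In particular,
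$$nE\varepsilon_\pm(X_0)^2\to\tfrac{16}{15}f(x_0)g^2L^2H^5=\tau^2\sigma_\Lambda^2.\tag{4.4}$$

For $|y|\le K^{-3}/2$, the $p$-quantile of $G_\pm(\cdot|x)$ is $\theta+\theta'y+R^\flat(x)\pm d(x)$. At $x_0$ it equals
$$\theta\pm Mn^{-2/5}.\tag{4.5}$$
Since $|R^\flat(x)|+|d(x)-d(x_0)|\le Ly^2$, Condition II (iii) holds with the same $L$. The rest of Condition II holds for large $n$ with a constant depending only on $K$ and $L$.

*Step 3. The law of a block.* Fix a sign, and write $\varepsilon=\varepsilon_\pm$. Let $P_\ell$ be the law of $(X_i,U_i)_{i\le\ell}$ under $P$. Let $P_\ell'$ have the same $X$-marginal, with the $U_i$ independent, uniform and independent of $X$. In Steps 3 and 5, $E$ and the operators (3.13) refer to $P_\ell$. Put
$$W=\sum_{i=1}^\ell\big[\varepsilon(X_i)\chi_{\ell,i}-E\{\varepsilon(X_i)\chi_{\ell,i}\}\big],\qquad W'=\sum_{t=1}^\ell W_t',$$
where
$$\delta W_t'=\varepsilon(X_t)a(U_t)\{1+(1-\delta)E(W|\mathbf X_t)\}-(1-\delta)\Pi_tW.\tag{4.6}$$
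Both $W$ and $W'$ are uniformly $O(h^2)$. Each $W_t'$ is a function of $(U_t,\mathbf X_t)$ whose integral in $U_t$ is zero. So, for large $n$,
$$Q_\ell=(1-\delta)(1+W)P_\ell+\delta(1+W')P_\ell'$$
is a mixture of two probability laws. The component from which a block is drawn is called its *type*.

By Condition IV, $(U_t,\mathbf X_t)$ has the same product law under $P_\ell$ and $P_\ell'$. Its density under $Q_\ell$ with respect to that law is
$$1+(1-\delta)E(W|U_t,\mathbf X_t)+\delta W_t'=\{1+\varepsilon(X_t)a(U_t)\}\{1+(1-\delta)E(W|\mathbf X_t)\}.\tag{4.7}$$
Thus, under $Q_\ell$, the conditional density of $U_t$ given $\mathbf X_t$ is exactly $1+\varepsilon(X_t)a(u)$.

Given the cuts, fill the blocks independently according to the $Q_\ell$, and put $Z_i=(G^\flat)^{-1}(U_i|X_i)$. Call the resulting stationary law $P_n^\pm$. By (4.7) and the independence of the blocks, the conditional law of $Z_t$ given $X_{t+\Lambda}$ and the cuts is $G_\pm(\cdot|X_t)$. Hence Condition IV holds.

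*Step 4. Conditions I and III.* In each block, the law of the covariates has a density between $1/2$ and $2$ with respect to their law under $P$. So Condition I holds with a constant depending only on $K$.

The block containing $i$ is determined by the cuts within distance $N$ of $i$. Therefore the mixing coefficient vanishes at lags $j>2N$.

Let $j\le2N$. Refill the runs containing $0$ or $j$ according to the laws $P_\ell$ of the appropriate lengths. This changes the law of $\{(X_i,U_i)\}$ by at most $2(2\delta+\varpi)$ on any event. For the modified sequence, consider one event depending on the times $\le0$ and another depending on the times $\ge j$. By the stationarity of $P$, their conditional probabilities given the cuts depend only on the cuts to the left of $0$ and to the right of $j$, respectively. These conditional probabilities are thus independent. The conditional covariance of the two events is at most $\alpha(j)$ in absolute value. Hence the mixing coefficient of $P_n^\pm$ is at most
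$$\alpha(j)+6(2\delta+\varpi)\le(K+1)j^{-15}.$$
So $P_n^\pm\in\mathcal P(K')$ for large $n$, with $K'$ depending only on $K$ and $L$.

*Step 5. The information.* The centering constants in $W$ are $O(h^3)$. By Condition I (ii), the products of two different terms of $W$ have expectation $O(h^6)=o(1/n)$. Therefore (4.4) and Condition V give
$$n\sum_\ell\lambda_\ell EW^2\to\tau^2\sigma_\Lambda^2\|\chi\|^2.\tag{4.8}$$

Next put $Y_i=\chi_{\ell,i}-I(t=i)a(U_i)$, so that
$$\Pi_tW-\varepsilon(X_t)a(U_t)=\sum_i\Pi_t\{\varepsilon(X_i)Y_i\}.$$

If $i\in t+\Lambda$, the $i$th term is $\varepsilon(X_i)\Pi_tY_i$, and $\Pi_t$ may be computed conditionally on $X_i=x$. For bounded $Y$ and a $\sigma$-field $\mathcal F$,
$$\|E(Y|\mathcal F)\|_2^2=\sup E(2Y\phi-\phi^2),$$
the supremum being over $\mathcal F$-measurable $\phi$ with $|\phi|\le\sup|Y|$. This quantity is therefore continuous in the underlying law for total variation. Now $\|\Pi_tY_i\|_2^2$ is a difference of two such quantities. By Condition V and (4.4),
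$$nE\{\varepsilon(X_i)\Pi_tY_i\}^2\to\tau^2\sigma_\Lambda^2\,\|\Pi_tY_i\|^2,$$
where the projection and norm on the right are those of $P^{\ell,i}$.

If $i\notin t+\Lambda$, let $\phi_h$ be the conditional probability of $\{|X_i-x_0|\le h\}$ given all the other coordinates of the block. The $i$th term then has second moment $O(h^4E\phi_h^2)$. As $h\downarrow0$, we have $\phi_h\downarrow0$ almost surely. The same is true under $P^{\ell,i}$, because the law of the other coordinates under $P^{\ell,i}$ is a total variation limit of absolutely continuous laws. By Condition V,
$$E\phi_h^2=E\{\phi_hI(|X_i-x_0|\le h)\}\le2hf(x_0)E^{\ell,i}\phi_h+O(h^2)=o(h).$$
So this term has second moment $o(1/n)$.

By (4.6),
$$W_t'=\varepsilon(X_t)a(U_t)-\frac{1-\delta}{\delta}\{\Pi_tW-\varepsilon(X_t)a(U_t)\}+O(h^2|\varepsilon(X_t)|).$$
The $W_t'$ are orthogonal under $P_\ell'$. Combining the above with (4.3), (4.4) and (4.8), we find that
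$$\tau_n^2:=n\sum_\ell\lambda_\ell\Big\{(1-\delta)\int W^2dP_\ell+\delta\int W'^2dP_\ell'\Big\}$$
satisfies
$$\limsup\tau_n^2\le\tau^2\sigma_\Lambda^2\{(\sigma_\Lambda^{-1}+\delta)^2+2\delta C_0^2+2\delta\}.$$
Since $C_0$ does not depend on $\delta$, we may choose $\delta$ so small that $\limsup\tau_n\le\tau+\gamma$.

*Step 6. Conclusion.* Enlarge the data by revealing the cuts, and the types and the values $(X_i,U_i)$ of all blocks which meet $[1,n]$. The original data are the same function of the enlarged data for both signs. Take as reference law the construction with $\varepsilon=0$. Given the cuts, the likelihood ratios are products of independent factors $1+\Gamma^\pm$, one for each block. Here $\Gamma^\pm$ is $W$ or $W'$ according to the type.

The variables $\Gamma^\pm$ are centered and uniformly $O(h^2)$. Since $\varepsilon_++\varepsilon_-=O(h)\,d$, we have $E(\Gamma^++\Gamma^-)^2=o(1/n)$. The number of blocks of length $\ell$ is almost surely $n\lambda_\ell(1+o(1))$. Along any subsequence with $\tau_n\to\tau'$, Lindeberg's theorem and the expansion of the logarithm show that the two likelihood ratios converge jointly in law to
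$$\exp(\pm\tau'\mathcal N-\tau'^2/2),$$
with $\mathcal N$ standard normal. The ratios and their limits have mean one, so the ratios are uniformly integrable. The expectation of their minimum therefore tends to $2\Phi(-\tau')$. Hence, uniformly in the estimator $T$,
$$P_n^-(T\ge\theta)+P_n^+(T<\theta)\ge2\Phi(-\tau-\gamma)-o(1).$$
By (4.5),
$$\liminf_n\ \inf_T\ \max_\pm e_n(T,P_n^\pm)\ge\Phi(-\tau-\gamma).\tag{4.9}$$

Finally, let $\gamma=\gamma_n$ tend to $0$ so slowly that $P_n^\pm\in\mathcal P(K')$, that (4.9) holds with $\Phi(-\tau)$ on the right, and that all the terms described as $O(h^2)$ tend to $0$. For the finitely many remaining $n$, put $P_n^\pm=P$. It remains to check that $P_n^\pm\to P$.

Fix $j$. With probability at least $1-(2j+2)\gamma_n$, the interval $[-j,j]$ lies in one block of the first type. On this event, the coordinates $(X_i,U_i)_{|i|\le j}$ have density $1+o(1)$, uniformly, with respect to their law under $P$. Given any cuts and types, the density of $X_0$ is at most $2f$. Moreover, both
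$$Z_i-G^{-1}(U_i|X_i)=-\eta(X_i)\qquad\text{and}\qquad G_\pm(Z_i|X_i)-U_i=\varepsilon_\pm(X_i)\bar a(U_i)$$
tend to $0$ uniformly. These facts give the weak convergence of the finite dimensional distributions and, with Condition V, that of $\mu_j(x_n)$. The convergence of $\theta(P_n^\pm)$ and $g(P_n^\pm)$ follows from Step 2. □
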